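# Entropy-Free Uniform Bounds for Delta-Sequence Conditional *U*-Statistics of Any Order with Bounded Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conditional *U*-statistics estimate the mean of a function of $k$ responses given the corresponding covariates. We study estimators built from bounded non-negative delta-sequences, for i.i.d. functional data and a bounded *U*-kernel. We prove a uniform deviation inequality, with absolute constants, for every order $k\le n$. It needs no covering condition and no continuity of the weights, and it grows linearly in $k$. When the normalized weights are $o(n)$, we give a necessary and sufficient condition for the uniform stochastic error to vanish in probability for all response laws, bounded kernels and fixed orders. In this sense consistency at order two implies consistency at every order, whereas consistency at order one does not. For histograms we determine the worst-case stochastic error, up to absolute constants, at every order $k\ge2$. For small ball probabilities of order $h^\tau$ and Lipschitz regression functions, we find the minimax uniform rate for the worst bounded kernel jointly in $n$ and $k\ge 2$. It tends to zero if and only if $k=o(\sqrt n)$.

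**Keywords:** conditional *U*-statistics; delta sequences; functional data; uniform consistency; growing order; minimax rates

**MSC:** 62G08; 62G20; 60E15; 60F15; 62R10

## 1. Introduction

Nonparametric regression usually concerns the conditional mean of one response. Measures of dispersion, concordance and independence involve several responses at once, and they are naturally estimated by the *U*-statistics of Hoeffding [1]. Stute [2] combined the two ideas in order to estimate

$$r(\mathbf x)=\mathbb E\big(\varphi(Y_1,\dots,Y_k)\mid (X_1,\dots,X_k)=\mathbf x\big).$$

Uniform rates for his estimator were studied in [3]. For real covariates, ref. [4] obtained the rate $\{(|\log h|\vee\log\log n)/(nh^k)\}^{1/2}$, uniformly in the bandwidth $h$, for VC-type classes. Finite-sample bounds appear in [5]. For fixed $k$, it is known that the effective sample size can be that of a single covariate. This is visible in the central limit theorem of [2], and ref. [6] established the corresponding minimax uniform rate in Euclidean dyadic regression, where $k=2$. General *U*-processes are treated under VC-type conditions in [7]. Growing orders are considered in [8] and in [9], which covers uniformly bounded Euclidean classes with $k=o(\sqrt n)$. For conditional *U*-statistics, however, the envelope of the relevant class is exponentially large in $k$.

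For functional covariates [10], conditional *U*-statistics were investigated in [11,12]. Delta-sequences [13,14] provide a common framework for kernels, histograms and other smoothers. In this framework Bouzebda, Nezzal and Zari [15] obtained

$$\sup_{\mathbf x\in S^k}|\widehat r_n(\mathbf x)-r(\mathbf x)|=O(D_m)+O_{a.co}\left(\sqrt{\frac{s_m\log m}{m}}\right).\tag{1}$$

Here $m\le n$, $D_m$ is the radius of the weights, and $s_m$ bounds their $k$-fold product. They assume that $k$ is fixed, that $S$ has polynomial covering numbers, and that the delta-sequence is Hölder continuous. The covering condition excludes many compact sets of curves, and the continuity condition excludes the usual histograms.

The aim of this paper is to remove these three assumptions for bounded $\varphi$, and to identify what is needed in their place. Theorem 1 bounds the uniform error at every order by three quantities attached to the first-order weights. Theorem 2 characterizes uniform consistency when the normalized weights are $o(n)$. Theorems 3 and 4 give lower bounds, which show that linear growth in $k$ cannot be avoided in general, whatever the estimator. To our knowledge, the entropy-free bound, the criterion and the sharp dependence on $k$ are new. We do not treat the unbounded kernels or the censored data that [15] also considers.

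The proof uses neither the Hoeffding decomposition nor decoupling. We split the kernel into Shapley values, using Owen's formula [16], and bound their squares by the Bessel-type argument familiar from Poincaré inequalities on the cube [17]. Each term is handled by an infimum-convolution inequality of the kind due to Maurey [18] and Samson [19]; see also [20]. A PAC-Bayesian change of measure [21] replaces the covering argument. Theorem 2 also uses a disjointification in the spirit of [22].

Section 2 introduces the estimator and the conditions. Section 3 states the results, Section 4 applies them, and Section 5 concludes. The proofs are in Section 6, and the standard tools they use are listed in Appendix A.

## 2. Preliminaries and Estimation Procedure

Let $Z_i=(X_i,Y_i)$ be independent copies of $Z=(X,Y)$, with law $P$. The covariate has law $P_X$ on a separable Banach space $(\mathcal X,d)$, and the response lies in a measurable space $\mathcal Y$. Fix a non-empty set $S\subset\mathcal X$. For a non-negative delta-sequence $\delta_{m_n}$ and $x\in S$, put

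$$w_x=w_{n,x}=\frac{\delta_{m_n}(x,\cdot)}{\mathbb E\,\delta_{m_n}(x,X)},\qquad dQ_x=w_x\,dP .$$

We regard $w_x$ and $\varphi$ as functions of the pairs $z=(t,y)$. We write $Q_xf=\int f\,dQ_x$, and $Q_x(A)=Q_x(A\times\mathcal Y)$ for $A\subset\mathcal X$. Let $I(k,n)$ be the set of $k$-tuples of distinct indices in $\{1,\dots,n\}$. The estimator is

$$\widehat r_n(\mathbf x)=\frac1{T_{\mathbf x}}\sum_{\mathbf i\in I(k,n)}\varphi(Y_{i_1},\dots,Y_{i_k})\prod_{j=1}^kw_{x_j}(X_{i_j}),\qquad T_{\mathbf x}=\sum_{\mathbf i\in I(k,n)}\prod_{j=1}^kw_{x_j}(X_{i_j}).$$

If $T_{\mathbf x}=0$, it may be given any value of modulus at most $\|\varphi\|_\infty$. With the centering used in [4,15], the uniform stochastic error is

$$\Delta_n=\sup_{\mathbf x\in S^k}|\widehat r_n(\mathbf x)-\bar r_n(\mathbf x)|,\qquad \bar r_n(\mathbf x)=\int\varphi\,d(Q_{x_1}\otimes\dots\otimes Q_{x_k}).$$

Let $\sigma_i$ be independent fair signs, independent of the covariates. Our bounds involve

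$$b_n=\sup_{x\in S}\|w_x\|_\infty,\qquad N_n=\mathbb E\sup_{x\in S}w_x(X),\qquad R_n=\mathbb E\sup_{x\in S}\Big|\frac1n\sum_{i=1}^n\sigma_iw_x(X_i)\Big|,$$

and, for the bias, $D_n=\sup_{x\in S}\mathbb E[w_x(X)d(x,X)]$. None of these depends on $k$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

### 2.1. Conditions

**(H.1)** For each $n$, we have $0<\mathbb E\delta_{m_n}(x,X)<\infty$ on $S$ and $b_n<\infty$. Every $w_x$ is a pointwise limit of a sequence from a fixed countable subfamily of $\{w_{x'}:x'\in S\}$.

**(H.2)** The kernel $\varphi$ is measurable and $|\varphi|\le1$. It need not be symmetric.

**(H.3)** The function $r$ is $C_r$-Lipschitz for $d_k(\mathbf x,\mathbf t)=k^{-1}\sum_jd(x_j,t_j)$.

**(H.4)** There are $\kappa\in(0,1]$, $L\ge2$, points $x_0,\dots,x_L\in S$ and disjoint Borel sets $A_1,\dots,A_L$ such that $\mathbb Ew_{x_0}^2(X)\ge\kappa b_n$ and $Q_{x_l}(A_l)\ge31/32$ for $1\le l\le L$. The point $x_0$ may equal one of the others.

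### 2.2. Comments on the Assumptions

The last part of (H.1) is the usual measurability condition. It reduces the suprema of the empirical processes below to countable ones. For the errors of $\widehat r_n$, outer probabilities are understood if necessary. Conditions (H.2) and (H.3) correspond to (C.7) and (C.9) of [15]. Condition (H.4) is used only for a lower bound.

We always have $1\le N_n\le b_n$. The number $N_n$ is the Shtarkov sum [23] of the family $(Q_x)$; for a histogram it is the number of cells meeting $S$. If $\rho_n=\mathbb E\sup_x|n^{-1}\sum_iw_x(X_i)-1|$, symmetrization gives $\rho_n/2\le R_n\le2\rho_n+n^{-1/2}$. Thus $R_n$ measures the relative stochastic error of the ordinary delta-sequence density estimator.

## 3. Main Results

### 3.1. Uniform Rates for Every Order

**Theorem 1.** *Under (H.1) and (H.2), for all $1\le k\le n$ and $t>0$,*

$$\mathbb P\left(\Delta_n>60\left\{kR_n+\sqrt{\frac{kb_n\,(k\log(2N_n)+t)}{n}}\right\}\right)\le2e^{-t}.$$

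*In particular,*

$$\mathbb E\Delta_n\le Ck\left(R_n+\sqrt{\frac{b_n\log(2N_n)}n}\right).\tag{2}$$

Recall that $U_n=O_{a.co}(u_n)$ means that $\sum_n\mathbb P(|U_n|>Ku_n)<\infty$ for some $K$.

**Corollary 1.** *Assume (H.1)–(H.3). The order $k\le n$ and the kernel may depend on $n$, with $C_r$ fixed. Then*

$$\sup_{\mathbf x\in S^k}|\widehat r_n(\mathbf x)-r(\mathbf x)|\le C_rD_n+O_{a.co}\left(kR_n+k\sqrt{\frac{b_n\log(2N_n)}n}+\sqrt{\frac{kb_n\log n}n}\right).$$

**Remark 1.** To compare with (1), fix $k$ and assume (7), (C.2), (C.3) and (C.6) of [15]. Assume also that $\mathbb E\delta_m(x,X)$ is bounded away from zero, as the passage to the ratio in [15] requires. Then $b_n=O(s_m^{1/k})$ and $b_n\log n=o(n)$. Apply (C.3) on the diagonal and use $|u-v|^k\le|u^k-v^k|$ for $u,v\ge0$. This shows that the weights have a $1/n$-net of polynomial size in the supremum norm. Lemma A2 gives $R_n=O(\sqrt{b_n\log n/n})$. Hence Corollary 1 recovers (1) for bounded kernels, with the smaller stochastic term $(s_m^{1/k}\log n/n)^{1/2}$.

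### 3.2. A Criterion for Uniform Consistency

Keep $P_X$, $S$ and the delta-sequence fixed. A *model of order $k$* consists of a space $\mathcal Y$, a conditional law of $Y$ given $X$, and a kernel of $k$ variables satisfying (H.2). In this subsection models do not depend on $n$.

For $0<\varepsilon<1$, call a Borel set $A\subset\mathcal X$ *$\varepsilon$-charged* if $Q_x(A)\ge\varepsilon$ for some $x\in S$. Let $\mu_n(\varepsilon)$ be the infimum of $P_X(A)$ over such sets, and let $L_n(\varepsilon)$ be the largest number of pairwise disjoint ones. Note that $\mu_n(\varepsilon)\ge\varepsilon/b_n$, so $L_n(\varepsilon)$ is finite.

**Theorem 2.** *Assume (H.1) and $b_n=o(n)$. The following are equivalent.*

(i) *$\Delta_n\to0$ in probability in every model of every fixed order.*

(ii) *$\Delta_n\to0$ in probability in every model of order two with $r\equiv0$.*

(iii) *$R_n\to0$ and, for every $\varepsilon\in(0,1)$,*

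$$\frac{n\,\mu_n(\varepsilon)}{\log(2L_n(\varepsilon))}\to\infty.\tag{3}$$

*By contrast, $\Delta_n\to0$ in probability in every model of order one if and only if $R_n\to0$.*

**Corollary 2.** *Assume (H.1), $b_n\log n=o(n)$ and $D_n\to0$. Then $\sup_{S^k}|\widehat r_n-r|\to0$ almost completely in every model of fixed order satisfying (H.3) if and only if $R_n\to0$.*

### 3.3. Optimality of the Rates

Let $\mathcal E_{n,k}$ be the supremum of $\mathbb E\Delta_n$ over all models of order $k$.

**Theorem 3.** *Under (H.1) and (H.4), for $2\le k\le n$,*

$$\mathcal E_{n,k}\ge c\kappa\min\left\{1,\ R_n+k\sqrt{\frac{b_n\log L}n}\right\}.$$

Suppose that $\kappa$ is bounded below and $\log L\asymp\log(2N_n)$. Then (2), truncated at one, is the exact order of $\mathcal E_{n,k}$ for each fixed $k\ge2$. If also $R_n=O(\sqrt{b_n\log(2N_n)/n})$, it is the exact order uniformly in $k\ge2$.

The next bound concerns arbitrary estimators of $r$.

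**Theorem 4.** *Let $S$ lie in the support of $P_X$, and let $2\le k\le n$ and $0<h\le1$. Suppose that $S$ contains $L\ge2$ points at mutual distance at least $h$, and that some $x_0\in S$ satisfies*

$$nh^2\,\mathbb P(d(X,x_0)<h)\le k^2\log L.$$

*Then there are a space $\mathcal Y$ and a kernel satisfying (H.2) with the following property. For every estimator $\widetilde r$, some conditional law satisfies (H.3) with $C_r=1$ and*

$$\mathbb P\Big(\sup_{S^k}|\widetilde r-r|\ge h/480\Big)\ge1/3.$$

## 4. Applications

### 4.1. Histogram and Kernel Estimators

For a Borel partition of $\mathcal X$, the histogram has $w_x=\mathbb 1_A/P_X(A)$, where $A$ is the cell containing $x$.

**Corollary 3.** *Suppose that $S$ meets $N\ge2$ cells, the smallest of whose probabilities is $\mu>0$. Then, with absolute constants,*

$$\mathcal E_{n,k}\asymp\min\left\{1,\ k\sqrt{\frac{\log N}{n\mu}}\right\},\qquad 2\le k\le n.$$

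**Example 1** (Order one does not imply order two). Let $X$ have density $2t$ on $S=[0,1]$. Use $N$ cells of equal length, where $N\to\infty$ and $N^2=o(n)$. Their probabilities are $p_l=(2l-1)/N^2$, so $b_n=N^2$. Taking fourth moments gives

$$R_n^4\le\sum_l\{3(np_l)^{-2}+(np_l)^{-3}\}\to0.$$

Moreover, $\mu_n(\varepsilon)=\varepsilon/N^2$ and $N\le L_n(\varepsilon)\le N/\varepsilon$. Thus (3) reads $N^2\log N=o(n)$. For $N\sim\sqrt{n/\log n}$, the stochastic error vanishes in every model of order one, but not in some fixed model of order two with $r\equiv0$.

**Example 2** (Stute's estimator). Let $X$ take values in $S=[0,1]^d$, with a density bounded above and away from zero. Use the weights $K((x-\cdot)/h)$, where $K\ge0$ is Lipschitz and compactly supported, $K(0)>0$, and $h=n^{-\gamma}$ with $0<\gamma<1/d$. Then $b_n\asymp\mathbb Ew_x^2(X)\asymp h^{-d}$, and there are $L\asymp h^{-d}$ weights with disjoint supports. As in Remark 1, $R_n=O(\sqrt{b_n\log n/n})$. For large $n$, Theorems 1 and 3 give

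$$\mathcal E_{n,k}\asymp\min\Big\{1,\ k\sqrt{\log n/(nh^d)}\Big\},\qquad 2\le k\le n,$$

with constants independent of $n$ and $k$.

### 4.2. The Minimax Rate for a Growing Order

Define

$$\mathcal M_{n,k}=\sup_{\mathcal Y,\varphi}\ \inf_{\widetilde r}\ \sup_{P_{Y|X}}\ \mathbb E\sup_{S^k}|\widetilde r-r|,$$

where the suprema are subject to (H.2) and to (H.3) with $C_r=1$.

**Corollary 4.** *Let $S$ be the support of $P_X$. Suppose that, for some $c_1,c_2,\tau>0$,*

$$c_1h^\tau\le\mathbb P(d(X,x)<h)\le c_2h^\tau\qquad(x\in S,\ 0<h\le1).$$

*Then, with constants depending only on $c_1,c_2,\tau$,*

$$\mathcal M_{n,k}\asymp\min\left\{1,\left(\frac{k^2}n\log\Big(2+\frac n{k^2}\Big)\right)^{1/(2+\tau)}\right\},\qquad 2\le k\le n.$$

*A histogram conditional U-statistic attains this rate. In particular, $\mathcal M_{n,k_n}\to0$ if and only if $k_n=o(\sqrt n)$.*

### 4.3. Compact Subsets of a Hilbert Space

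Let $\mathcal X$ be a Hilbert space, let $\|X\|\le1$, and let $S$ be any compact subset of the support of $P_X$. Take $\delta(x,t)=(1-\|x-t\|^2/h^2)_+$ with $h\le1$, and put $\phi(h)=\inf_{x\in S}\mathbb E\delta(x,X)>0$. Expanding the square shows that

$$\mathbb E\sup_{x\in S}\Big|\frac1n\sum_i\sigma_i\|x-X_i\|^2\Big|\le\frac4{\sqrt n}.$$

By contraction, $R_n\le9/(h^2\phi(h)\sqrt n)$. Also $N_n\le b_n\le1/\phi(h)$. Under (H.2) and (H.3) we obtain

$$\mathbb E\sup_{S^k}|\widehat r_n-r|\le C_rh+\frac{Ck}{h^2\phi(h)\sqrt n},$$

with no assumption on the covering numbers of $S$.

## 5. Concluding Remarks

For bounded kernels, the uniform error of a conditional *U*-statistic is controlled at every order by the first-order weights. When $b_n=o(n)$, passing from order one to order two adds exactly one condition for consistency, namely (3), and higher fixed orders add none. Our lower bound does not contain the factor $k$ in front of $R_n$. The exact dependence on $k$ therefore remains open when $R_n$ dominates (2). Unbounded kernels, signed weights and dependent observations would need further arguments.

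## 6. Mathematical Development

We write $b=b_n$ and $N=N_n$.

### 6.1. The Upper Bound

The first lemma is a version of the inequalities in [18,19]. We prove the form that we need.

**Lemma 1.** *Let $\gamma$ be measurable with $|\gamma|\le M$. Let $I\subset\{1,\dots,n\}$, $\lambda>0$ and $\eta=\lambda/(2b)$. Put*

$$G(\gamma,I)=\sup_{x\in S}\Big[\Big|\sum_{i\in I}\{(w_x\gamma)(Z_i)-Q_x\gamma\}\Big|-\lambda\sum_{i\in I}\{(w_x\gamma^2)(Z_i)+Q_x\gamma^2\}\Big]_+ .$$

*Then $\mathbb Ee^{\eta G(\gamma,I)}\le e^{2M\eta nR_n}$.*

**Proof.** Consider a countable, uniformly bounded family of measurable functions $f$, and a bounded family of numbers $u_f$. Put $v_f(z)=\int(f(z)-f(z'))^2P(dz')$. We claim that, for every $\ell$,

$$\log\mathbb E\exp\sup_f\Big\{u_f+\sum_{i\le \ell}(f-v_f)(Z_i)\Big\}\le\mathbb E\sup_f\Big\{u_f+\sum_{i\le \ell}f(Z_i)\Big\}.\tag{4}$$

Let $\ell=1$ and $F=\sup_f(u_f+f)$. For $\alpha\in[0,1]$, the inequality $\alpha y-y^2\le\alpha^2/4$ gives

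$$u_f+f(z)-(f(z)-f(z'))^2\le F(z')+(1-\alpha)(F(z)-F(z'))+\alpha^2/4.$$

Let $\vartheta(y)=\min_{\alpha\in[0,1]}\{(1-\alpha)y+\alpha^2/4\}$. It equals $y$ for $y\le0$, $y-y^2$ on $[0,1/2]$, and $1/4$ for $y\ge1/2$. Minimize over $\alpha$, integrate over $z'$ and apply Jensen's inequality. With $Z'$ an independent copy of $Z$, this yields

$$\mathbb E\exp\sup_f\{u_f+(f-v_f)(Z)\}\le e^{\mathbb EF(Z)}\,\mathbb Ee^{\vartheta(F(Z)-F(Z'))}.$$

For $0\le y\le1/2$,

$$e^{\vartheta(y)}+e^{\vartheta(-y)}=2e^{-y^2/2}\cosh(y-y^2/2)\le2,$$

and the left side decreases for $y\ge1/2$. Since $F(Z)-F(Z')$ is symmetric, (4) holds for $\ell=1$.

For the induction step, put $\Psi=\sup_f\{u_f+\sum_{i<\ell}f(Z_i)+(f-v_f)(Z_\ell)\}$. The induction hypothesis, applied given $Z_\ell$, bounds the left side of (4) by $\log\mathbb E_\ell\exp(\mathbb E_{<\ell}\Psi)$. By convexity of $\Psi\mapsto\log\mathbb E_\ell e^\Psi$, this is at most $\mathbb E_{<\ell}\log\mathbb E_\ell e^\Psi$. The case $\ell=1$ completes the induction.

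Apply (4) to the functions $0$ and $\pm\eta w_x\gamma$, with $u_f=-|I|Pf$. For $f=\pm\eta w_x\gamma$,

$$v_f\le2f^2+2Pf^2\le\eta\lambda(w_x\gamma^2+Q_x\gamma^2).$$

Hence

$$\log\mathbb Ee^{\eta G(\gamma,I)}\le\eta\,\mathbb E\sup_x\Big|\sum_{i\in I}\{(w_x\gamma)(Z_i)-Q_x\gamma\}\Big|\le2M\eta nR_n,$$

by Lemma A1. □

**Lemma 2.** *Let $|\varphi|\le1$. There are measurable functions $a_j(u)=a_j(u;\mathbf z_{-j},\mathbf z'_{-j})$, bounded by one, such that $\chi_j=a_j(z_j)-a_j(z_j')$ satisfies, for all $\mathbf z,\mathbf z'$,*

$$\varphi(\mathbf z)-\varphi(\mathbf z')=\sum_{j=1}^k\chi_j,\qquad\sum_{j=1}^k\chi_j^2\le\pi^2.$$

*Here the subscript $-j$ means that coordinate $j$ is omitted.*

**Proof.** Let $B_1,\dots,B_k$ be independent Bernoulli variables with parameter $s$. Put $\zeta_l=z_l$ if $B_l=1$ and $\zeta_l=z_l'$ otherwise. Define

$$a_j(u)=\int_0^1\mathbb E_s\varphi(\zeta_1,\dots,\zeta_{j-1},u,\zeta_{j+1},\dots,\zeta_k)\,ds.$$

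Then $\chi_j=\int_0^1\partial_j(s)\,ds$, where

$$\partial_j(s)=\frac{\mathbb E_s[\varphi(\boldsymbol\zeta)(B_j-s)]}{s(1-s)}.$$

The identity follows from $\frac d{ds}\mathbb E_s\varphi(\boldsymbol\zeta)=\sum_j\partial_j(s)$. Bessel's inequality gives $\sum_j\partial_j(s)^2\le1/(s(1-s))$. By Minkowski's inequality, $(\sum_j\chi_j^2)^{1/2}\le\int_0^1(s(1-s))^{-1/2}ds=\pi$. □

**Proof of Theorem 1.** Put $\lambda=\{kb(k\log(2N)+t)/n\}^{1/2}$ and $\eta=\lambda/(2b)$. Since $\Delta_n\le2$, we may assume that $kR_n+\lambda<1/30$. Then $R_n<1/30$, $bt/n<1/900$ and $kb\le n/4$.

*Step 1: the denominators.* Let $\bar w_x=n^{-1}\sum_iw_x(X_i)$. Apply Lemma 1 with $\gamma=1$ and with $1/20$ in place of $\lambda$. By Markov's inequality, on an event $\Omega_0$ of probability at least $1-e^{-t}$,

$$|\bar w_x-1|\le\frac{\bar w_x+1}{20}+2R_n+\frac{40bt}n\qquad(x\in S).$$

This implies $|\bar w_x-1|\le1/4$. Hence, on $\Omega_0$, for every set $J$ of at most $k$ indices,

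$$\frac n2\le\sum_{i\notin J}w_x(X_i)\le2n,\qquad\text{and so}\qquad T_{\mathbf x}\ge(n/2)^k.\tag{5}$$

*Step 2: decomposition.* Fix a sample in $\Omega_0$ and $\mathbf x\in S^k$. Draw $\mathbf i\in I(k,n)$ with probability $T_{\mathbf x}^{-1}\prod_lw_{x_l}(X_{i_l})$. Independently, draw $\mathbf z'$ from $\bigotimes_lQ_{x_l}$. Let $\Pi_{\mathbf x}$ denote expectation over these draws. Lemma 2, with $z_l=Z_{i_l}$, gives

$$\widehat r_n(\mathbf x)-\bar r_n(\mathbf x)=\sum_j\Pi_{\mathbf x}\chi_j.$$

Fix $j$, let $J=(i_l)_{l\ne j}$, and set

$$\gamma(\cdot)=a_j(\cdot)-a_j(z_j'),\qquad G_j(J,\mathbf z')=G(\gamma,\{i:i\notin J\}).$$

The function $\gamma$ is bounded by $2$ and is determined by $(Z_i)_{i\in J}$ and $\mathbf z'$. In particular, the function $G_j$ does not depend on $\mathbf x$.

Write $Q=Q_{x_j}$ and $W=\sum_{i\notin J}w_{x_j}(X_i)$. Let $\Pi'$ denote conditional expectation given $(J,\mathbf z'_{-j})$. Under $\Pi'$, the function $a_j$ is fixed, $z_j'$ has law $Q$, and $i_j$ is independent of $z_j'$, with weights $w_{x_j}(X_i)/W$ on $i\notin J$. Therefore

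$$\Pi'(Q\gamma)=0,\qquad\Pi'(Q\gamma^2)=2\operatorname{Var}_Q(a_j)\le2\,\Pi'\chi_j^2.$$

Using these facts, the definition of $G$ and (5), we obtain

$$\begin{aligned}|\Pi'\chi_j|&=\frac1W\Big|\Pi'\sum_{i\notin J}\{(w_{x_j}\gamma)(Z_i)-Q\gamma\}\Big|\\&\le\frac1W\Pi'G_j+\lambda\Pi'\chi_j^2+\frac{\lambda n}W\Pi'(Q\gamma^2)\ \le\ \frac2n\Pi'G_j+5\lambda\Pi'\chi_j^2.\end{aligned}$$

Averaging and summing over $j$ gives

$$|\widehat r_n(\mathbf x)-\bar r_n(\mathbf x)|\le\frac2n\sum_{j=1}^k\Pi_{\mathbf x}G_j+5\pi^2\lambda.\tag{6}$$

*Step 3: change of measure.* Let $g=\sup_xw_x$, so that $Pg=N$. The probability of a given $J$ under $\Pi_{\mathbf x}$ is

$$\frac W{T_{\mathbf x}}\prod_{l\ne j}w_{x_l}(X_{i_l})\le2^{k+1}n^{1-k}\prod_{i\in J}g(X_i).$$

Thus, on $\Omega_0$ and for all $\mathbf x$ simultaneously,

$$\Pi_{\mathbf x}e^{\eta G_j}\le H_j:=2^{k+1}n^{1-k}\sum_J\prod_{i\in J}g(X_i)\int e^{\eta G_j(J,\mathbf z')}\prod_{l=1}^kg(z'_l)\,P^{\otimes k}(d\mathbf z').$$

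The variable $H_j$ is defined for every sample. For fixed $J$ and $\mathbf z'$, apply Lemma 1 conditionally on $(Z_i)_{i\in J}$. There are at most $n^{k-1}$ tuples $J$, so

$$\mathbb EH_j\le2^{k+1}N^{2k-1}e^{4\eta nR_n}\le(2N)^{2k}e^{4\eta nR_n}.$$

By the inequalities of Jensen and Markov, on $\Omega_0$ minus an event of probability at most $e^{-t}$,

$$\sup_{\mathbf x}\frac1k\sum_j\Pi_{\mathbf x}G_j\le\frac1\eta\log\Big(\frac1k\sum_jH_j\Big)\le4nR_n+\frac{2b}\lambda(2k\log(2N)+t).$$

Substituting in (6) gives $\Delta_n\le8kR_n+(8+5\pi^2)\lambda\le60(kR_n+\lambda)$. Integrating the tail bound proves (2). □

**Proof of Corollary 1.** Since $\bar r_n(\mathbf x)$ is the mean of $r$ under $\bigotimes_jQ_{x_j}$, condition (H.3) gives $|\bar r_n-r|\le C_rD_n$ on $S^k$. Take $t=2\log n$ in Theorem 1. □

### 6.2. The Consistency Criterion

When $\bar w_x>0$, put $\omega_i(x)=w_x(X_i)/(n\bar w_x)$ and let $\widehat Q_x$ be the measure with mass $\omega_i(x)$ at $Z_i$. Define $V(\mathbf x)=\int\varphi\,d\bigotimes_j\widehat Q_{x_j}$. This is a mean over independently drawn indices, and $\widehat r_n(\mathbf x)$ is the same mean conditioned on the indices being distinct.

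Suppose that all coordinates of $\mathbf x$, except possibly one, equal a point $x_0$ with $\bar w_{x_0}\ge1/2$. Each pair of indices then coincides with probability at most $2b/n$. Whenever $V(\mathbf x)$ is defined, it follows that

$$|\widehat r_n(\mathbf x)-V(\mathbf x)|\le2k^2b/n.\tag{7}$$

**Lemma 3.** *Let $Y_i=\sigma_i$ and $\varphi(\mathbf y)=y_1$, so that $r\equiv0$. Then*

$$\mathbb E\Delta_n\ge\tfrac13\min(1,R_n)-7\min\big(1,k\sqrt{b/n}\big).$$

**Proof.** We may assume that $k^2b\le n$. Let $U=\sup_x\bar w_x$ and $\Gamma=\sup_x|\sum_i\omega_i(x)\sigma_i|\le1$, with $0/0=0$. We have $1\le\mathbb EU\le1+2R_n$.

Deleting the $i$th summand lowers $U$ by at most $b/n$, and these $n$ decrements add up to at most $U$. Lemma A3 gives $\operatorname{Var}U\le(b/n)\mathbb EU$. Hence

$$R_n\le\mathbb E(\Gamma U)\le\mathbb E\Gamma\,\mathbb EU+\sqrt{(b/n)\mathbb EU},\qquad\text{so}\qquad\mathbb E\Gamma\ge\frac{R_n}{1+2R_n}-\sqrt{\frac bn}.$$

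For fixed $x_0$, Chebyshev's inequality gives $\mathbb P(\bar w_{x_0}<1/2)\le4b/n$. Applying (7) at the points $(x,x_0,\dots,x_0)$ yields $\mathbb E\Delta_n\ge\mathbb E\Gamma-(2k^2+4)b/n$. □

**Proof of Theorem 2.** At order one, the necessity of $R_n\to0$ follows from Lemma 3, since $\Delta_n\le2$. For sufficiency, Lemma A1 bounds the expected uniform deviations of both $n^{-1}\sum_i(w_x\varphi)(Z_i)$ and $\bar w_x$ by $2R_n$. Clearly (i) implies (ii).

*(iii) implies (i).* Fix $\varepsilon\le1/6$ and put $L=L_n(\varepsilon)$. We first construct an approximate envelope. Start from $g_0=0$. At stage $l$, choose, if possible, $x_l\in S$ such that $B_l=\{w_{x_l}>g_{l-1}\}$ satisfies $Q_{x_l}(B_l)\ge2\varepsilon$. Then set $g_l=\max\{g_{l-1},(L/\varepsilon)w_{x_l}\}$.

For $i<l$ we have $w_{x_i}\le(\varepsilon/L)w_{x_l}$ on $B_l$, so $Q_{x_i}(B_l)\le\varepsilon/L$. If $L+1$ stages were completed, the sets $B_i\setminus\bigcup_{i<l\le L+1}B_l$ would be $L+1$ disjoint $\varepsilon$-charged sets. This is impossible. The construction therefore ends with a function $g$ such that

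$$Pg\le L^2/\varepsilon,\qquad Q_x(w_x>g)<2\varepsilon\quad(x\in S).$$

Put $\beta=2/\mu_n(\varepsilon)$. Since $P_X(w_x>\beta)<\mu_n(\varepsilon)$, we have $Q_x(w_x>\beta)<\varepsilon$. Hence $w_x^*=\min(w_x,g,\beta)$ satisfies $Pw_x^*\ge1-3\varepsilon\ge1/2$.

The normalized weights $w_x^*/Pw_x^*$ satisfy (H.1). Their parameters obey $b^*\le2\beta$, $N^*\le2L^2/\varepsilon$ and, by contraction, $R_n^*\le4R_n$. Let $\widehat r_n^{\,*}$ and $\bar r_n^{\,*}$ be the corresponding estimator and centering. By (iii) and Theorem 1, $\sup|\widehat r_n^{\,*}-\bar r_n^{\,*}|\to0$ in probability.

It remains to remove the truncation. Let $T^*_{\mathbf x}$ be the denominator formed with the unnormalized weights $w_x^*$. By Lemma A1, uniformly in $\mathbf x$,

$$T_{\mathbf x}\le n^k(1+o_{\mathbb P}(1)),\qquad T^*_{\mathbf x}\ge\prod_j\Big(\sum_iw^*_{x_j}(X_i)-kb\Big)_+\ge n^k\{(1-3\varepsilon)^k-o_{\mathbb P}(1)\}.$$

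As $0\le w_x^*\le w_x$, we get

$$|\widehat r_n-\widehat r_n^{\,*}|\le2(1-T_{\mathbf x}^*/T_{\mathbf x})\le6k\varepsilon+o_{\mathbb P}(1),$$

and likewise $|\bar r_n-\bar r_n^{\,*}|\le6k\varepsilon$. Thus $\Delta_n\le12k\varepsilon+o_{\mathbb P}(1)$, and $\varepsilon$ is arbitrary.

*(ii) implies (iii).* Lemma 3 gives $R_n\to0$. Suppose that (3) fails for some $\varepsilon$, and write $L_n=L_n(\varepsilon)$. There is then a constant $K$ such that, for $n$ in an infinite set $\mathcal N$, some $x_{n,0}$ and $B_n$ satisfy

$$Q_{x_{n,0}}(B_n)\ge\varepsilon,\qquad nP_X(B_n)\le K\log(2L_n).$$

Since $nP_X(B_n)\ge\varepsilon n/b_n$, we have $L_n\to\infty$ along $\mathcal N$.

Among $L_n$ disjoint $\varepsilon$-charged sets, keep the $M_n=\lfloor\sqrt{L_n}\rfloor$ of least $P_X$-measure. Their union $O_n$ satisfies $P_X(O_n)\le L_n^{-1/2}\to0$. Thin out $\mathcal N$ so that

$$b_n\sum_{n'\in\mathcal N,\ n'>n}P_X(O_{n'})\le\varepsilon/2\qquad(n\in\mathcal N).$$

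From each set kept at stage $n$, remove all the later $O_{n'}$. This gives sets $A_{n,l}$, $l\le M_n$, which are disjoint over all pairs $(n,l)$, and points $x_{n,l}$ with $Q_{x_{n,l}}(A_{n,l})\ge\varepsilon/2$.

Define a label function by $e(t)=(n,l)$ on $A_{n,l}$ and $e(t)=0$ elsewhere. Let $\xi=(\xi_e)$ be independent fair signs, indexed by the labels and independent of $X$. Take

$$Y=(e(X),\xi),\qquad\varphi\big((e,\xi),(e',\xi')\big)=\xi_{e'}.$$

This is a single model of order two, and $r\equiv0$.

Since $b_n=o(n)$, Chebyshev's inequality shows that $\widehat Q_x(A)-Q_x(A)\to0$ in probability, uniformly over deterministic choices of $x$ and $A$. With probability tending to one along $\mathcal N$, the covariates therefore have the following properties:

- $\bar w_{x_{n,0}}\ge1/2$ and $\widehat Q_{x_{n,0}}(B_n)\ge\varepsilon/2$;
- at most $2K\log(2L_n)$ of them lie in $B_n$, again by Chebyshev's inequality;
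- at least $M_n/2$ indices $l$ are *good*, meaning that $\widehat Q_{x_{n,l}}(A_{n,l})\ge\varepsilon/4$.

Condition on such covariates. The variables $\Xi_e=\sum_i\omega_i(x_{n,0})\xi_{i,e}$ are independent and symmetric. Put $s=\lfloor\frac12\log_2M_n\rfloor$. Take the $s$ heaviest observations in $B_n$, or all of them if there are fewer. For large $n$ their total weight is at least

$$\frac\varepsilon2\min\Big\{1,\frac s{2K\log(2L_n)}\Big\}\ge\theta,$$

where $\theta>0$ does not depend on $n$. With probability at least $2^{-s-1}$, their signs are all positive and the rest of the sum is non-negative. By symmetry, $\mathbb P(|\Xi_e|\ge\theta)\ge2^{-s}\ge M_n^{-1/2}$. Hence, with probability tending to one, some good $l$ has $|\Xi_{(n,l)}|\ge\theta$. Choose the first such $l$. We have

$$V(x_{n,0},x_{n,l})=\sum_e\widehat Q_{x_{n,l}}(\{t:e(t)=e\})\,\Xi_e.$$

Given all the $|\Xi_e|$, reversing the sign of $\Xi_{(n,l)}$ preserves the law and changes this sum by at least $\varepsilon\theta/2$. So $|V|\ge\varepsilon\theta/4$ with conditional probability at least $1/2$. By (7), this contradicts (ii). □

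**Proof of Corollary 2.** Sufficiency follows from Corollary 1, since $N_n\le b_n\le n$ for large $n$. Necessity follows from Lemma 3. □

### 6.3. The Lower Bounds

Both lower bounds use one construction. Half of the arguments of the kernel select a coordinate of the response, and the other half amplify a small change in its mean.

Let $p=\lfloor k/2\rfloor$, $q=k-p$ and $\alpha=p^{-1/2}$. Then $p\ge k/3$ and $q\ge k/2$. Let $\mathcal C\subset\{1,\dots,L\}^q$ be the code of Lemma A4. Choose $0<u\le1/30$, a measurable $\psi:\mathcal X\to[0,1]$, and measurable functions $\beta_a:\mathcal X^q\to[0,1]$, $a\in\mathcal C$, no two of which are positive at the same point. Let $Y=(X,\xi)$ with $\xi\in\{-1,1\}^{\mathcal C}$, and define

$$\varphi(Y_1,\dots,Y_k)=\sum_{a\in\mathcal C}\beta_a(X_{p+1},\dots,X_k)\sin\Big(\alpha\sum_{j\le p}\xi_{j,a}\Big).$$

This kernel satisfies (H.2). Under $P_0$, the coordinates of $\xi$ are independent fair signs given $X$. Under $P_a$, the only change is that $\mathbb E(\xi_a\mid X)=u\alpha\psi(X)$. The regression functions are $r_0=0$ and

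$$r_a(\mathbf t)=\beta_a(t_{p+1},\dots,t_k)\,\operatorname{Im}\prod_{j\le p}\big(\cos\alpha+\mathrm i\,u\alpha\psi(t_j)\sin\alpha\big).\tag{8}$$

The Kullback–Leibler divergence of a sign with mean $v$ from a fair sign is at most $v^2$. Hence $\mathrm{KL}(P_a^{\otimes n},P_0^{\otimes n})\le nu^2\mathbb E\psi^2(X)/p$. Since $k^2\le6pq$ and $q\log L\le6\log|\mathcal C|$, the divergence condition of Lemma A5 holds whenever

$$nu^2\,\mathbb E\psi^2(X)\le k^2(\log L)/900.\tag{9}$$

We shall also use

$$\Phi(v):=\operatorname{Im}(\cos\alpha+\mathrm i\,v\alpha\sin\alpha)^p\ge v/8\qquad(0\le v\le1/2).\tag{10}$$

Indeed, the power has modulus at least $(1-1/(2p))^p\ge1/2$. Its argument is $p\arctan(v\alpha\tan\alpha)$, which lies in $[v/2,1]$ because $\alpha\le\tan\alpha\le2\alpha$.

Given points $x_0,\dots,x_L$, we write $\mathbf x_a=(x_{a_1},\dots,x_{a_q})$ and $\mathbf x^a=(x_0,\dots,x_0,\mathbf x_a)\in S^k$.

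**Proof of Theorem 3.** Take $\psi=w_{x_0}/b$ and $u=\frac1{30}\min\{1,k\sqrt{b\log L/n}\}$. Then $\mathbb E\psi^2(X)\le1/b$, so (9) holds. Moreover, $\kappa_0:=Q_{x_0}\psi\in[\kappa,1]$.

Let $\beta_a(\mathbf t)$ be the indicator that $t_j\notin A_{a_j}$ for fewer than $q/8$ indices $j$. These events are disjoint, because distinct codewords differ in at least $q/4$ places. Under $\bigotimes_jQ_{x_{a_j}}$, Markov's inequality shows that $\beta_a$ has mean at least $3/4$. Every other $\beta_{a'}$ then has mean at most $1/4$.

Integrate (8). At $\mathbf x^a$, the centering $\bar r_n$ under $P_a$ exceeds its value under any other hypothesis by at least $\Phi(u\kappa_0)/2\ge\kappa u/16$. Lemma A5, applied to $\widehat r_n$, gives

$$\mathcal E_{n,k}\ge c\kappa\min\{1,k\sqrt{b\log L/n}\}.$$

Together with Lemma 3, this yields

$$\min(1,R_n)\le3\mathcal E_{n,k}+21\min(1,k\sqrt{b/n})\le C\mathcal E_{n,k}/\kappa.$$

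Adding the two bounds proves the theorem. □

**Proof of Theorem 4.** Let $x_1,\dots,x_L$ be the separated points. Take

$$u=h/30,\qquad\psi(t)=(1-d(t,x_0)/h)_+,\qquad\beta_a(\mathbf t)=(1-8d_q(\mathbf t,\mathbf x_a)/h)_+.$$

Since $d_q(\mathbf x_a,\mathbf x_{a'})\ge h/4$ for $a\ne a'$, no two $\beta_a$ are positive together. The hypothesis of the theorem gives (9).

The factors of the product in (8) have modulus at most one. By telescoping, its imaginary part is at most $u$ in absolute value, and it changes by at most $\frac u{ph}\sum_{j\le p}d(t_j,t_j')$ between $\mathbf t$ and $\mathbf t'$. Therefore

$$|r_a(\mathbf t)-r_a(\mathbf t')|\le\frac uh\Big\{\frac1p\sum_{j\le p}d(t_j,t'_j)+\frac8q\sum_{j>p}d(t_j,t'_j)\Big\}\le\frac{16}{30}\,d_k(\mathbf t,\mathbf t').$$

So (H.3) holds with $C_r=1$. By (10), $r_a(\mathbf x^a)=\Phi(u)\ge h/240$, while all the other regression functions vanish at $\mathbf x^a$. Lemma A5 completes the proof. □

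**Proof of Corollary 3.** Here $b_n=1/\mu$ and $N_n=N$, and (H.4) holds with $\kappa=1$ and $L=N$. Theorem 3 gives the lower bound. If $\log(2N)\le n\mu$, Lemma A2 gives $R_n\le2\sqrt{\log(2N)/(n\mu)}$, and (2) gives the upper bound. Otherwise, use $\Delta_n\le2$. □

**Proof of Corollary 4.** Constants here depend on $c_1,c_2,\tau$. Put $\nu=n/k^2$. A maximal $h$-separated subset of $S$ has $L(h)\asymp h^{-\tau}$ points. Each of its Voronoi cells contains an open ball of radius $h/2$ centered in $S$, and meets $S$ in a set of diameter at most $2h$. For small $h$, Corollary 3 and the bias bound show that the associated histogram has risk at most

$$2h+C\sqrt{h^{-\tau}\log(1/h)/\nu}.$$

For large $\nu$, take $h=(\log\nu/\nu)^{1/(2+\tau)}$. For bounded $\nu$, the trivial bound $2$ suffices.

Theorem 4 gives $\mathcal M_{n,k}\ge ch$ whenever $L(h)\ge2$ and $c_2\nu h^{2+\tau}\le\log L(h)$. For large $\nu$, a small multiple of the preceding bandwidth satisfies these conditions. For bounded $\nu$, a small constant does. □

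## Appendix A

The following results are standard.

**Lemma A1** (Symmetrization and contraction [24], Chapters 4 and 6). *For a countable, uniformly bounded class of functions,*

$$\frac12\mathbb E\sup_f\Big|\sum_i\sigma_i(f(Z_i)-Pf)\Big|\le\mathbb E\sup_f\Big|\sum_i(f(Z_i)-Pf)\Big|\le2\,\mathbb E\sup_f\Big|\sum_i\sigma_if(Z_i)\Big|,$$

*where the signs are independent of the sample. If $T\subset\mathbb R^n$ is bounded and the maps $\phi_i$ are $M$-Lipschitz with $\phi_i(0)=0$, then*

$$\mathbb E\sup_{t\in T}\Big|\sum_i\sigma_i\phi_i(t_i)\Big|\le2M\,\mathbb E\sup_{t\in T}\Big|\sum_i\sigma_it_i\Big|.$$

*For linear maps, $2M$ may be replaced by $M$.*

**Lemma A2** (Bernstein's maximal inequality [25], Chapter 2). *If $|f_l|\le b$ and $Pf_l^2\le b$ for $l\le M$, then*

$$\mathbb E\max_{l\le M}\Big|\frac1n\sum_i\sigma_if_l(X_i)\Big|\le\sqrt{\frac{2b\log(2M)}n}+\frac{b\log(2M)}{3n}.$$

**Lemma A3** (Efron–Stein inequality [25], Theorem 3.1). *Let $U$ be a square-integrable function of independent variables, and let $U_i$ be a function of all of them except the $i$th. Then $\operatorname{Var}U\le\sum_i\mathbb E(U-U_i)^2$.*

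**Lemma A4** (Gilbert–Varshamov bound). *For $L\ge2$ and $q\ge1$, there is a set $\mathcal C\subset\{1,\dots,L\}^q$ with pairwise Hamming distances at least $q/4$ and $\log|\mathcal C|\ge(q\log L)/6$. In particular, $|\mathcal C|\ge2$.*

This follows by greedy selection, since a Hamming ball of radius $q/4$ has at most $e^{0.563q}(L-1)^{q/4}$ points.

**Lemma A5** ([26], Theorem 2.5, with $\alpha=1/25$). *Let $M\ge2$, and let $\theta_0,\dots,\theta_M$ be at mutual semi-distance at least $2s$. Suppose that the associated laws satisfy $\mathrm{KL}(\mathbb P_l,\mathbb P_0)\le(\log M)/25$ for all $l$. Then every estimator is, for some $l$, at distance at least $s$ from $\theta_l$ with $\mathbb P_l$-probability at least $1/3$.*
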